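# A Short Proof of the Unbiasedness of Multi-step Estimators for Certain Functional Integrals

Claude

*Autonomous unpublished manuscript*

A short proof is given of Wagner's theorem that a multi-step estimator for a Feynman–Kac integral over the Brownian bridge is unbiased if and only if it is integrable. The assumptions are the original ones: the potential and the reference potential have finite functional integrals over every bridge, the sampling density is positive, and the inner estimators are conditionally independent and unbiased. The reference process is cancelled from the estimator algebraically, so no change of measure is performed. The mixed integration formula and the Markov property of the reference process are obtained as by-products.

## 1. Introduction

Green's functions of parabolic equations can be expressed through integrals

$$I_c=E\exp\left(\int_{t_0}^{t}c(s,w(s))\,ds\right),\tag{1.1}$$

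where $w$ is a Brownian bridge in $R^d$ from $(t_0,x_0)$ to $(t,x)$. Monte Carlo methods that sample $w$ on a fixed grid usually have a systematic error. Wagner [9] removed it by means of random sampling times. The Poisson estimators of [1, 2, 6] are later developments of this idea.

The multi-step estimators of [10] have three further parameters: a reference potential $c_0$, a partition of $[t_0,t]$, and a sampling density for the path at the partition times. They are built from conditionally independent, unbiased inner estimators, one for each subinterval. The main theorem of [10] says that, if $c$ and $c_0$ have finite functional integrals over every bridge, such an estimator is unbiased exactly when it is integrable.

This paper gives a simpler proof of that theorem in its full generality. The proof in [10] extends Fosdick's mixed integration formula [3] to the path measure weighted by $c_0$, which takes three changes of measure. Products of unbiased weights also occur in particle filters [2, 5], where they are handled by conditioning an underlying Markov process. To use that argument for general $c_0$, one must first identify the transition densities and the bridges of the weighted process. We show that both preparations can be omitted, because the estimator simplifies before any expectation is taken.

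Section 2 explains the idea and states the theorems, and Section 3 gives two examples. Section 4 contains the proofs, which use only the finite-dimensional distributions of the Brownian bridge and Fubini's theorem. Section 5, which is not needed for the main theorem, verifies its hypothesis for concrete inner estimators under an explicit moment condition. Section 6 compares the argument with earlier ones.

## 2. Multi-step Estimators; Idea of the Proof and Results

The proof rests on three observations:

— the reference transition densities in the estimator form a telescoping product;

— the surviving factors cancel the denominators in the means of the inner estimators, so that $c_0$ disappears;

— what remains is the semigroup identity for the Feynman–Kac kernel of $c$.

We write $a=(s,y)$ and $b=(u,y')$ for points of $[t_0,t]\times R^d$, and $a<b$ if $s<u$. All functions are Borel measurable. For $a<b$, let

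$$\varphi(a,b)=(2\pi(u-s))^{-d/2}\exp\bigl(-|y'-y|^2/(2(u-s))\bigr).$$

The Brownian bridge measure $m_0(a,b)$ is the law on continuous paths from $a$ to $b$ whose values $y_1,\dots,y_k$ at any times $s<s_1<\dots<s_k<u$ have the density

$$\frac{\varphi(a,b_1)\,\varphi(b_1,b_2)\cdots\varphi(b_k,b)}{\varphi(a,b)},\qquad b_j=(s_j,y_j).\tag{2.1}$$

For a path $v$, put $F_c(v)=\exp\int c(s,v(s))\,ds$, where the integral is taken over the time interval of $v$. Let $K$ be the class of real functions $c$ such that, for all $a<b$, this integral is $m_0(a,b)$-a.s. finite and

$$I_c(a,b):=\int F_c\,dm_0(a,b)<\infty .$$

Then $I_c(a,b)>0$. For $c\in K$, define

$$dm_c(a,b)=\frac{F_c\,dm_0(a,b)}{I_c(a,b)},\qquad I_{g,c}(a,b)=\int F_g\,dm_c(a,b),\tag{2.2}$$

and, for $a<a'<b$,

$$p_c(a,a'/b)=\frac{\varphi(a,a')\,\varphi(a',b)}{\varphi(a,b)}\cdot\frac{I_c(a,a')\,I_c(a',b)}{I_c(a,b)}.\tag{2.3}$$

The three theorems below are those of [10], with the same numbers. The first two are not used in our proof of the third.

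**Theorem 2.1.** *For $c\in K$ and $a<b$, the measure $m_c(a,b)$ is the law of a Markov process with transition density $p_c(\cdot,\cdot/b)$.*

Fix $t_0<t_1<\dots<t_{n+1}=t$. Put $x_{n+1}=x$, $a_i=(t_i,x_i)$ and $X=(x_1,\dots,x_n)$, so that (1.1) is $I_c(a_0,a_{n+1})$. Integrals with respect to $dX$ extend over $(R^d)^n$, which is a single point of mass one if $n=0$.

**Theorem 2.2.** *For $c,c_0\in K$,*

$$I_c(a_0,a_{n+1})=I_{c_0}(a_0,a_{n+1})\int\prod_{i=0}^{n-1}p_{c_0}(a_i,a_{i+1}/a_{n+1})\prod_{i=0}^{n}I_{c-c_0,c_0}(a_i,a_{i+1})\,dX.$$

Now let $X$ be random with a density $P>0$. This is the support condition of [10], since $p_{c_0}$ is everywhere positive. Suppose that, given almost any value of $X$, the inner estimators $\xi_0,\dots,\xi_n$ are independent and integrable, with

$$E(\xi_i\mid X)=I_{c-c_0,c_0}(a_i,a_{i+1}).\tag{2.4}$$

The multi-step estimator is

$$\eta=I_{c_0}(a_0,a_{n+1})\,\frac{\prod_{i=0}^{n-1}p_{c_0}(a_i,a_{i+1}/a_{n+1})}{P(X)}\prod_{i=0}^{n}\xi_i.\tag{2.5}$$

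**Theorem 2.3.** *Let $c,c_0\in K$, and let $\eta$ be given by (2.5), with $P>0$ and conditionally independent inner estimators satisfying (2.4). Then $E\eta=I_c(a_0,a_{n+1})$ if and only if $E|\eta|<\infty$.*

## 3. Examples

**Example 1.** In [9, 10], the inner estimators are defined on Markov chains with absorption. Given $X$, one such chain $a_i=z_0<z_1<\dots<z_l<a_{i+1}$ is run for each $i$, independently of the others. At $z$ it stops with probability $q_0(z)>0$. Otherwise it jumps to a point $z'$, $z<z'<a_{i+1}$, with density $q(z,z')$. The parameters $q_0,q$ may depend on $a_i,a_{i+1}$.

Choose a real shift $\delta_i=\delta_i(x_i,x_{i+1})$ and put $g=c-c_0-\delta_i$. Assume that the chain stops a.s., and that $(1-q_0(z))q(z,z')>0$ whenever $z<z'<a_{i+1}$ and $g(z')\ne0$. With the weights

$$W_k=\prod_{j=1}^{k}\frac{p_{c_0}(z_{j-1},z_j/a_{i+1})\,g(z_j)}{(1-q_0(z_{j-1}))\,q(z_{j-1},z_j)},\qquad W_0=1,$$

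define

$$\xi_i^{(1)}=e^{\delta_i(t_{i+1}-t_i)}\frac{W_l}{q_0(z_l)},\qquad \xi_i^{(2)}=e^{\delta_i(t_{i+1}-t_i)}\sum_{k=0}^{l}W_k.\tag{3.1}$$

If the jump times form a homogeneous Poisson process and the positions follow $p_{c_0}$, these are the estimators (3.8) and (3.9) of [10], multiplied by the shift factor. Condition (2.4) for (3.1) is examined in Section 5.

**Example 2.** Integrability of $\eta$ does not follow from (2.4). Take $c=c_0=0$, $n=1$ and $P(x_1)=p_0(a_0,a_1/a_2)$. Put $\xi_0=1+\varepsilon/P(x_1)$ and $\xi_1=1$, where $\varepsilon$ is an independent symmetric sign. Then (2.4) holds, but $\eta=\xi_0$ and $E|\eta|\ge\int(1-P(x_1))\,dx_1=\infty$.

## 4. Proofs of the Theorems

We need one classical property of the Brownian bridge (cf. [4, 8]), and we include its proof.

**Lemma 4.1.** *Let $v_i$ be the restriction of a path $v$ to $[t_i,t_{i+1}]$. For measurable functionals $\Phi_i\ge0$,*

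$$\varphi(a_0,a_{n+1})\int\prod_{i=0}^n\Phi_i(v_i)\,dm_0(a_0,a_{n+1})=\int\prod_{i=0}^n\left\{\varphi(a_i,a_{i+1})\int\Phi_i\,dm_0(a_i,a_{i+1})\right\}dX.$$

*Proof.* Draw $X$ with the density $\prod_{i=0}^n\varphi(a_i,a_{i+1})/\varphi(a_0,a_{n+1})$, and join consecutive points $a_i$ by independent bridges. On any finite grid containing $t_1,\dots,t_n$, the density of the resulting path is the density of $X$ times the densities (2.1) of these bridges. The factors $\varphi(a_i,a_{i+1})$ cancel, leaving (2.1) for the endpoints $a_0,a_{n+1}$. So the path has the law $m_0(a_0,a_{n+1})$. Take the expectation of $\prod\Phi_i(v_i)$. ∎

Put $G_c=\varphi I_c$. Since $F_c(v)=\prod F_c(v_i)$, the choice $\Phi_i=F_c$ gives

$$G_c(a_0,a_{n+1})=\int\prod_{i=0}^nG_c(a_i,a_{i+1})\,dX.\tag{4.1}$$

*Proof of Theorem 2.3.* Since $F_{c-c_0}F_{c_0}=F_c$, the definitions (2.2) and (2.3) read

$$I_{c-c_0,c_0}=\frac{G_c}{G_{c_0}},\qquad p_{c_0}(a,a'/b)=G_{c_0}(a,a')\,\frac{G_{c_0}(a',b)}{G_{c_0}(a,b)}.\tag{4.2}$$

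Hence the product of the $p_{c_0}$ in (2.5) telescopes to $\prod_{i=0}^nG_{c_0}(a_i,a_{i+1})/G_{c_0}(a_0,a_{n+1})$, and

$$\eta=\frac{\prod_{i=0}^nG_{c_0}(a_i,a_{i+1})\,\xi_i}{\varphi(a_0,a_{n+1})\,P(X)}.\tag{4.3}$$

Given $X$, the factors in the numerator are independent. By (2.4) and (4.2), their means are $G_c(a_i,a_{i+1})$. If $E|\eta|<\infty$, Fubini's theorem and (4.1) therefore give

$$E\eta=\frac1{\varphi(a_0,a_{n+1})}\int\prod_{i=0}^nG_c(a_i,a_{i+1})\,dX=I_c(a_0,a_{n+1}).$$

Conversely, if $E\eta$ equals this finite number, then $\eta$ is integrable by the definition of the expectation. ∎

The main theorem is now proved. The other two follow from the same formulas.

*Proof of Theorem 2.2.* Take the nonrandom inner estimators $\xi_i=I_{c-c_0,c_0}(a_i,a_{i+1})$ and any $P>0$. The right-hand side of the assertion is $\int\eta P\,dX$. By (4.1)–(4.3), it equals $I_c(a_0,a_{n+1})$. ∎

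*Proof of Theorem 2.1.* Lemma 4.1 and (4.1) hold for any endpoints $a_0<a_{n+1}$ and any partition. Take $\Phi_n=F_c$ and $\Phi_i(v_i)=F_c(v_i)1_{B_i}(v_i(t_{i+1}))$ for $i<n$, with Borel sets $B_i$. The lemma shows that, under $m_c(a_0,a_{n+1})$, the values at $t_1,\dots,t_n$ have the density

$$\frac{\prod_{i=0}^nG_c(a_i,a_{i+1})}{G_c(a_0,a_{n+1})}=\prod_{i=0}^{n-1}p_c(a_i,a_{i+1}/a_{n+1}).$$

By (4.1) with $n=1$, the function $p_c(a,a'/b)$ has integral one in the space coordinate of $a'$. By the same identity, the integral of

$$p_c(a,a'/b)\,p_c(a',a''/b)=G_c(a,a')\,G_c(a',a'')\,\frac{G_c(a'',b)}{G_c(a,b)}$$

in that coordinate is $p_c(a,a''/b)$. This is the Chapman–Kolmogorov equation. ∎

## 5. Further Results on the Inner Estimators

Condition (2.4) is a hypothesis of Theorem 2.3, both here and in [10]. We now verify it for Example 1, so that no result of [9] has to be quoted. The series expansion used below is the idea of [9], and the moment formula was given in [10, Proposition 5.1] for Poisson sampling.

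Put $\delta(s,v)=\delta_i(v(t_i),v(t_{i+1}))$ for $t_i\le s<t_{i+1}$, and

$$J=\int\exp\left(\int_{t_0}^t\bigl(c_0+\delta+|c-c_0-\delta|\bigr)\,ds\right)dm_0(a_0,a_{n+1}),$$

where $c$ and $c_0$ are evaluated at $(s,v(s))$.

**Proposition 5.1.** *Let $c,c_0\in K$ and $P>0$. Under the assumptions of Example 1, let $\eta^{(1)},\eta^{(2)}$ be formed according to (2.5) from the estimators (3.1). Then*

$$E|\eta^{(2)}|\le E|\eta^{(1)}|=J.$$

*If $J<\infty$, both families (3.1) satisfy (2.4), and both $\eta^{(1)}$ and $\eta^{(2)}$ are unbiased.*

*Proof.* Fix $X$ and $i$. The denominator of $W_k$ is the density for the chain to make at least $k$ jumps, with the first $k$ leading to $z_1,\dots,z_k$. It then stops with probability $q_0(z_k)$. Hence

$$\begin{aligned}E\bigl(1_{\{l=k\}}W_k/q_0(z_k)\bigr)=E\bigl(1_{\{l\ge k\}}W_k\bigr)&=\int_{a_i<z_1<\dots<z_k<a_{i+1}}\prod_{j=1}^kp_{c_0}(z_{j-1},z_j/a_{i+1})\,g(z_j)\,dz_j\\&=\frac1{k!}\int\left(\int_{t_i}^{t_{i+1}}g(s,v(s))\,ds\right)^kdm_{c_0}(a_i,a_{i+1}).\end{aligned}\tag{5.1}$$

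The last step uses Theorem 2.1 and symmetry in the $k$ times. With $|W_k|,|g|$ in place of $W_k,g$, these equalities always hold by Tonelli's theorem. Summing over $k$, we get

$$E(|\xi_i^{(2)}|\mid X)\le E(|\xi_i^{(1)}|\mid X)=e^{\delta_i(t_{i+1}-t_i)}I_{|g|,c_0}(a_i,a_{i+1}).\tag{5.2}$$

When the right-hand side is finite, Fubini's theorem justifies (5.1) as written and its summation over $k$. Both estimators then have the mean $e^{\delta_i(t_{i+1}-t_i)}I_{g,c_0}(a_i,a_{i+1})=I_{c-c_0,c_0}(a_i,a_{i+1})$.

The identity (4.3) does not depend on (2.4). Together with Tonelli's theorem, it gives

$$E|\eta|=\frac1{\varphi(a_0,a_{n+1})}\int\prod_{i=0}^nG_{c_0}(a_i,a_{i+1})\,E(|\xi_i|\mid X)\,dX.\tag{5.3}$$

Insert (5.2), and apply Lemma 4.1 with $\Phi_i=\exp\int_{t_i}^{t_{i+1}}(c_0+\delta+|c-c_0-\delta|)\,ds$. This yields $E|\eta^{(2)}|\le E|\eta^{(1)}|=J$.

For $\eta^{(1)}$, every factor in (5.3) is positive. So $J<\infty$ forces (5.2) to be finite for all $i$ and almost all $X$. Then (2.4) holds, and Theorem 2.3 applies. ∎

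## 6. Comments

The proof in [10] first passes from $m_0$ to $m_{c_0}$. Its technical lemma then returns to $m_0$, conditions on the partition points, and passes to $m_{c_0}$ again on every subinterval. The result is converted into Theorem 2.2, from which Theorem 2.3 follows by conditioning on $X$. The telescoping identity is implicit in that conversion. Here it is applied to the estimator itself, at the outset. This removes the three changes of measure, and only the final conditioning is retained.

The conditioning argument of [2, 5], applied with $m_{c_0}$ as the underlying law, requires three facts: that $m_{c_0}$ is Markov (cf. [7] for such weighted measures), that $p_{c_0}$ is its transition density, and that its conditional laws between partition points are the measures $m_{c_0}(a_i,a_{i+1})$. Our proof of Theorem 2.3 uses none of them. It does not even use that $p_{c_0}$ integrates to one.

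For $c_0=0$, the argument is essentially that of [2, 5], and (4.1) is Fosdick's formula [3] written for the usual Feynman–Kac kernel. We claim no novelty for these ingredients. The contribution is the reduction (4.3), which makes the general case no harder than this special one.

Finally, (5.3) holds for any conditionally independent inner estimators and does not contain $P$. Thus, for given conditional laws of the $\xi_i$, the choice of a positive sampling density has no effect on whether $\eta$ is unbiased, and it can be made with only variance and cost in mind.
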